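# Data-Independent Landmarks and a Relative-Error Bound for Kernel PCA on a Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that landmarks drawn without seeing the data can reproduce kernel principal component analysis up to relative error, provided that the linear decoder is fitted to the data. The result covers the Gaussian kernel, the exponential kernel and the polynomial kernels $(1+x^\top y/d)^d$, for an arbitrary distribution on a ball of radius $R$ in $\mathbb R^n$. With probability at least $9/10$, a set of $C r^{1+\varepsilon}\log^2(1/\eta)$ landmarks admits a rank-$r$ decoder with mean squared feature error at most $(1+\varepsilon)\tau_r+\eta$. Here $\tau_r$ is the optimal rank-$r$ error, and $C$ depends only on $R$ and $\varepsilon$. For the polynomial kernels, $C r^{1+\varepsilon}d^2\log(2d)$ landmarks suffice with $\eta=0$. The landmarks form polar grids in independent Gaussian planes. For the Gaussian kernel, the guarantee fails if the decoder is also independent of the data, or if the grids are replaced by independent standard Gaussian points.

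## 1 The landmark question and the scope of the result

Király [1] asked whether a kernel can be approximated from its values against ambient random landmarks, with a landmark count governed by the intrinsic complexity of the data. He proposed a bound for polynomial kernels, invited modified versions, and raised the Gaussian case separately. Ferudun [2] refuted the proposed bound on a unit circle. That counterexample concerns the Nyström core $K(Z,Z)^{-1}$. It leaves open whether the functions $k(\cdot,z_j)$ themselves span a good approximation space. We compare this space with the best possible one, for every distribution on a ball.

We consider kernels

$$
k(x,y)=w(x)w(y)f(x^\top y),\qquad f(t)=\sum_{\ell\ge0}f_\ell t^\ell,\qquad f_0=1,\quad 0\le(\ell+1)f_{\ell+1}\le f_\ell, \tag{1}
$$

where $w:\mathbb R^n\to(0,1]$ is continuous. Examples are $e^{-|x-y|^2/2}$, $e^{x^\top y}$ and $(1+x^\top y/d)^d$. A feature map is

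$$
\Phi(x)=w(x)\bigoplus_{\ell\ge0}\sqrt{f_\ell}\,x^{\otimes\ell}.
$$

Let $\mu$ be a probability measure on $\{|x|\le R\}\subset\mathbb R^n$, with $R\ge1$. Given landmarks $Z=(z_1,\dots,z_m)$, a *decoder* is a linear map $B$ from $\mathbb R^m$ to the feature space. Its error is

$$
\mathcal E(B)=\int\|\Phi(x)-BK(Z,x)\|^2\,d\mu(x),\qquad K(Z,x)=(k(z_j,x))_{j=1}^m. \tag{2}
$$

The associated cross-kernel approximation is $K(x,Z)B^\top BK(Z,y)$. For the Nyström decoder, (2) is the mean of the diagonal residual studied in [2].

Let $\tau_r$ be the sum of all but the $r$ largest eigenvalues of the integral operator of $k$ on $L^2(\mu)$. This is the error of uncentered rank-$r$ kernel PCA. No decoder of rank at most $r$ has a smaller error, whatever the landmarks.

Our sampling rule has two integer parameters $M,J\ge1$. Draw independent $g_1,g_1',\dots,g_M,g_M'\sim N(0,I_n)$ and take the points

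$$
\frac cJ\,(g_a\cos\theta_b+g_a'\sin\theta_b),\qquad \theta_b=\frac{\pi b}{J+1},\qquad 1\le a\le M,\quad 0\le b\le J,\quad -J\le c\le J, \tag{3}
$$

where $a,b,c$ are integers. Theorem 7 shows that, with probability at least $9/10$,

$$
\min_{\operatorname{rank}B\le r}\mathcal E(B)\le(1+\varepsilon)\tau_r+\eta
\qquad\text{with}\qquad
m\le C(R,\varepsilon)\,r^{1+\varepsilon}\log^2(1/\eta). \tag{4}
$$

The count does not depend on $n$, $\mu$ or the kernel in (1). The decoder does depend on $\mu$, and the error is a mean square under $\mu$ rather than a pointwise tail bound. The constant grows quickly with $R$ and $1/\varepsilon$.

Relative-error guarantees are known for landmarks sampled from the data [5]. The oblivious sketches of Ahle et al. [6] handle polynomial and Gaussian kernels, but their coordinates are not kernel evaluations. For data-independent landmarks, Király, Kreuzer and Theran [3] give a criterion for exact reconstruction. Altschuler and Parrilo [4] obtain polylogarithmic rank on algebraic varieties, and note that their high-precision construction needs a description of the variety. Standard bounds for plain random features are polynomial in the inverse accuracy [9]. Ming and Yu [10] prove spectral rates for smoothness classes, rather than a comparison with the spectrum of a given distribution. We know of no earlier bound of the form (4) for data-independent landmarks.

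The main difficulty is that a landmark probes degree $\ell$ only through a rank-one tensor. The embedding bound of Beretta and Musco [7] for rank-one sketches is exponential in $\ell$. Meyer, Swartworth and Woodruff [8] prove exponential lower bounds for well-conditioned rank-one queries to general tensors. The relevant degrees reach about $\log(1/\eta)/\log\log(1/\eta)$, so an exponential loss would destroy (4). We avoid it by using the fact that all degrees come from the same data. Lemmas 4 and 5, which exploit this, are the new steps. The other tools are credited where they appear.

## 2 Polar grids and homogeneous components

We use complex scalars, with inner products linear in the first argument. Put $d\nu=w^2d\mu$, a measure of mass at most one. Division by $w$ identifies $L^2(\mu)$ isometrically with $L^2(\nu)$. The landmark space becomes

$$
S=\operatorname{span}\{x\mapsto f(z^\top x):z\in Z\}\subset L^2(\nu).
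$$

Let $Q$ be the orthogonal projector onto $S^\perp$. On $\operatorname{Sym}^\ell(\mathbb C^n)$, define

$$
(A_\ell u)(x)=\sqrt{f_\ell}\,\langle u,x^{\otimes\ell}\rangle,
$$

and let $A=(A_0,A_1,\dots)$ act on the direct sum of these spaces. Decoders of rank at most $r$ give real operators $\widetilde A$ of rank at most $r$ with range in $S$, and every such operator arises in this way. The error (2) equals $\|A-\widetilde A\|_{\rm HS}^2$.

Let $\Pi$ be a real orthogonal projector of rank at most $r$ with $\|A(I-\Pi)\|_{\rm HS}^2=\tau_r$. Let $\Pi_\ell$ project onto the space of degree-$\ell$ components of vectors in its range. Then $\operatorname{rank}\Pi_\ell\le r$ and $\Pi\preceq\bigoplus_\ell\Pi_\ell$. Hence

$$
\sum_\ell f_\ell\sigma_\ell\le\tau_r,\qquad \sigma_\ell:=\int\|(I-\Pi_\ell)x^{\otimes\ell}\|^2\,d\nu(x). \tag{5}
$$

Condition (1) gives $f_\ell\le f_h\,h!/\ell!$ for $h\le\ell$. Therefore

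$$
f_\ell\,\sigma_h\le\frac{h!}{\ell!}\,\tau_r\qquad(h\le\ell). \tag{6}
$$

The operator $\widetilde A=(I-Q)A\Pi$ satisfies

$$
\|A-\widetilde A\|_{\rm HS}^2=\tau_r+\|QA\Pi\|_{\rm HS}^2\le\tau_r+\sum_\ell\|QA_\ell\Pi_\ell\|_{\rm HS}^2. \tag{7}
$$

It remains to bound the last sum.

For independent standard Gaussian vectors $g,g'$, put $\zeta=(g+ig')/\sqrt2$. The vector $\zeta^{\otimes\ell}/\sqrt{\ell!}$ is isotropic in $\operatorname{Sym}^\ell(\mathbb C^n)$. Write

$$
v_\ell(\zeta)=A_\ell\zeta^{\otimes\ell}=\sqrt{f_\ell}\,(\zeta^\top x)^\ell\in L^2(\nu).
$$

Our first lemma recovers these functions from a grid. Separating degrees by finite differences is classical; see Mhaskar [11].

**Lemma 1.** *Put $\rho=C_0^J/J!$ for a suitable $C_0=C_0(R)$, or put $\rho=0$ if $\deg f\le J$. For each $\ell\le J$ there is a function $y_\ell(g,g')$, in the span of the landmark functions of the grid generated by $g,g'$, such that*

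$$
\mathbb E\|y_\ell(g,g')-v_\ell(\zeta)\|^2\le\rho .
$$

*Moreover, $\sum_{\ell>J}\|A_\ell\|_{\rm HS}^2\le\rho$.*

*Proof.* If $f_\ell=0$, take $y_\ell=0$. Otherwise put $X_b=x^\top(g\cos\theta_b+g'\sin\theta_b)$, and interpolate $t\mapsto f(tX_b)$ at the $2J+1$ nodes $c/J$. The coefficient of $t^\ell$ in the interpolant is a linear combination of landmark functions. It equals

$$
f_\ell X_b^\ell+\sum_{q>2J}c_{\ell q}f_qX_b^q, \tag{8}
$$

where $c_{\ell q}$ is the corresponding coefficient in the interpolant of $t^q$. In Newton's formula, the divided difference of $t^q$ of order $p$ has modulus at most $\binom qp$. The accompanying product of $p$ linear factors has absolute coefficient sum at most $2^p$. Thus $|c_{\ell q}|\le3^q$.

Multiply (8) by $2^{\ell/2}e^{i\ell\theta_b}/\sqrt{f_\ell}$ and average over $b$. This defines $y_\ell$. We have

$$
\sqrt2\,X_b=(\zeta^\top x)e^{-i\theta_b}+\overline{\zeta^\top x}\,e^{i\theta_b},
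$$

and the average of $e^{2ip\theta_b}$ vanishes for $1\le p\le J$. The first term of (8) therefore contributes exactly $v_\ell(\zeta)$.

For the remainder, use $f_q/\sqrt{f_\ell}\le\sqrt{\ell!}/q!$ and $\mathbb EX_b^{2q}\le(2R^2)^qq!$. Its root mean square is at most

$$
\sqrt{2^JJ!}\sum_{q>2J}\frac{(3\sqrt2R)^q}{\sqrt{q!}}
\le\frac{(18\sqrt2R^2)^J}{\sqrt{J!}}\sum_{p\ge1}\frac{(3\sqrt2R)^p}{\sqrt{p!}},
$$

because $q!\ge(J!)^2(q-2J)!$. Also

$$
\sum_{\ell>J}\|A_\ell\|_{\rm HS}^2\le\sum_{\ell>J}\frac{R^{2\ell}}{\ell!}\le\frac{e^{R^2}R^{2J}}{J!}.
$$

Both errors vanish if $\deg f\le J$. □

We use complex hypercontractivity [16, 17] in the following form. If $F$ is a homogeneous holomorphic polynomial of degree $\ell$ on $\mathbb C^n$ and $0<p\le q<\infty$, then

$$
\|F(\zeta)\|_{L^q}\le(q/p)^{\ell/2}\,\|F(\zeta)\|_{L^p}. \tag{9}
$$

The next lemma passes from most parameters to all of them. Cohen, Dahmen and DeVore [15] use polynomial inequalities for a related purpose.

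**Lemma 2.** *Inequality (9) also holds for Hilbert-space-valued $F$. If $3\le s\le\ell$ and $\mathbb P\{\|F(\zeta)\|>t\}\le e^{-s}$, then*

$$
\mathbb E\|F(\zeta)\|^2\le(16\ell/s)^\ell\,t^2.
$$

*Proof.* Let $\xi$ be a standard complex Gaussian vector in the finite-dimensional span of the values of $F$. Then $\mathbb E_\xi|\langle F,\xi\rangle|^p=c_p\|F\|^p$ for a constant $c_p>0$. Minkowski's inequality in $L^{q/p}$ and the scalar case give

$$
c_p\|F\|_{L^q}^p\le\mathbb E_\xi\|\langle F,\xi\rangle\|_{L^q}^p\le(q/p)^{\ell p/2}\,c_p\|F\|_{L^p}^p.
$$

For the second assertion take $p=s/(2\ell)$. By Cauchy–Schwarz and (9),

$$
\mathbb E\|F\|^p\le t^p+e^{-s/2}\|F\|_{L^{2p}}^p\le t^p+e^{-s/2}2^{s/4}\,\mathbb E\|F\|^p.
$$

The last coefficient is at most $1/2$. Hence $\|F\|_{L^p}\le2^{1/p}t\le2^\ell t$. Apply (9) with $q=2$. □

In low degrees we can afford an exponential loss, and the usual range-finder argument [12] applies.

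**Lemma 3.** *For each $\ell\le J$ there is an event $\Omega_\ell$ such that*

$$
\mathbb P(\Omega_\ell^c)\le r\exp\Big(-\frac{M}{32\cdot4^\ell r}\Big),\qquad
\mathbb E\big[\|QA_\ell\Pi_\ell\|_{\rm HS}^2\mathbf 1_{\Omega_\ell}\big]\le\frac{32\cdot4^\ell r}{M}\,f_\ell\sigma_\ell+8\rho .
$$

*Proof.* We may assume $\Pi_\ell\ne0$. Put

$$
\omega_a=\zeta_a^{\otimes\ell}/\sqrt{\ell!},\qquad \xi_a=\Pi_\ell\omega_a,\qquad G=\sum_a\xi_a\xi_a^*,
$$

where $\zeta_a$ is formed from $g_a,g_a'$ and $G$ acts on the range of $\Pi_\ell$. Let $\Omega_\ell=\{G\succeq(M/4)I\}$.

Lemma 2 gives $\mathbb E\|\xi_a\|^4\le4^\ell r^2$, and $\mathbb E|\langle\xi_a,u\rangle|^4\le4^\ell$ for unit vectors $u$. By Markov's inequality and Cauchy–Schwarz, the matrices

$$
\xi_a\xi_a^*\,\mathbf 1\{\|\xi_a\|^2\le2\cdot4^\ell r\}
$$

have expectation at least $I/2$. We apply the matrix Chernoff bound [18]. For independent positive semidefinite matrices of size at most $r$ and norm at most $L$, whose expected sum has least eigenvalue $\lambda$, it states that the sum has an eigenvalue below $\lambda/2$ with probability at most $re^{-\lambda/(8L)}$. This proves the first assertion.

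Write $y_\ell(g_a,g_a')/\sqrt{\ell!}=A_\ell\omega_a+\delta_a$. These vectors lie in $S$, and $\mathbb E\|\delta_a\|^2\le\rho$. On $\Omega_\ell$, with $G^{-1}$ extended by zero,

$$
\sum_a(A_\ell\omega_a+\delta_a)\xi_a^*G^{-1}=A_\ell\Pi_\ell+WG^{-1}+\sum_a\delta_a\xi_a^*G^{-1},
\qquad W=\sum_aA_\ell(I-\Pi_\ell)\omega_a\xi_a^*.
$$

The projector $Q$ annihilates the left side. Consequently

$$
\|QA_\ell\Pi_\ell\|_{\rm HS}^2\le\frac{32}{M^2}\|W\|_{\rm HS}^2+\frac8M\sum_a\|\delta_a\|^2.
$$

The summands of $W$ are independent, and they are centered by isotropy. Cauchy–Schwarz and Lemma 2 give $\mathbb E\|W\|_{\rm HS}^2\le M4^\ell r f_\ell\sigma_\ell$. □

## 3 Rank growth and typical residuals

Fix $0<\gamma\le1/4$ and put $N=\lfloor3r^{1+3\gamma}\rfloor$. In this section and in the proof of Theorem 7, $C$ denotes constants depending only on $R$ and $\gamma$. Projectors on symmetric tensors are extended by zero to the full tensor space.

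We first show that a small increase of the rank lets degree $\ell$ inherit the accuracy available in degree $(1-\gamma)\ell$. This is an approximate counterpart of Macaulay's bound on the growth of Hilbert functions. The proof uses the entropy argument behind Han's inequality.

**Lemma 4.** *Let $\ell\ge1$ and $h=\lceil(1-\gamma)\ell\rceil$. There is an orthogonal projector $P$ on $\operatorname{Sym}^\ell(\mathbb C^n)$, of rank at most $N$, such that*

$$
\int\|(I-P)x^{\otimes\ell}\|^2\,d\nu\le\frac\ell\gamma R^{2\ell}(\sigma_1+\sigma_h). \tag{10}
$$

*Proof.* Let $V$ be the range of $\Pi_1$, so that $\dim V\le r$. Let $P_0$ project onto the image under $\Pi_1^{\otimes h}$ of the range of $\Pi_h$. It has rank at most $r$. Let $H$ be the compression of $(I-P_0)\otimes I$ to $\operatorname{Sym}^\ell(V)$. Define $P$ as the spectral projector of $H$ for the interval $[0,\gamma/h]$. On $\operatorname{Sym}^\ell(V)$ we then have $I-P\preceq(h/\gamma)H$.

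Put $x'=\Pi_1x$. Since $x^{\otimes\ell}-x'^{\otimes\ell}$ is orthogonal to $V^{\otimes\ell}$,

$$
\begin{aligned}
\|(I-P)x^{\otimes\ell}\|^2
&=|x|^{2\ell}-|x'|^{2\ell}+\|(I-P)x'^{\otimes\ell}\|^2\\
&\le\ell R^{2\ell-2}|x-x'|^2+\frac h\gamma R^{2(\ell-h)}\|(I-P_0)x'^{\otimes h}\|^2.
\end{aligned}
$$

The vector $\Pi_1^{\otimes h}\Pi_hx^{\otimes h}$ lies in the range of $P_0$. Hence the last norm is at most $\|(I-\Pi_h)x^{\otimes h}\|$. Integration gives (10).

For the rank, assume $P\ne0$ and regard $P/\operatorname{rank}P$ as a density matrix on $V^{\otimes\ell}$. It is invariant under permutations of the factors. Let $E_j$ be the von Neumann entropy of its marginal on $j$ factors, with $E_0=0$. Strong subadditivity [19] gives $E_{j+1}+E_{j-1}\le2E_j$. By this concavity,

$$
\log\operatorname{rank}P=E_\ell\le\frac\ell h\,E_h.
$$

By the definition of $P$, the marginal on $h$ factors has mass at most $\gamma/h$ outside the range of $P_0$. Deleting its off-diagonal blocks with respect to $P_0$ does not decrease its entropy. The two diagonal blocks have dimensions at most $r$ and $r^h$. Therefore

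$$
E_h\le\log2+\log r+\frac\gamma h\log(r^h)=\log(2r^{1+\gamma}).
$$

It follows that $\operatorname{rank}P\le(2r^{1+\gamma})^{1/(1-\gamma)}\le3r^{1+3\gamma}$. □

The mean squared residual of $v_\ell(\zeta)$ carries a factor $\ell!$ from the normalization of $\zeta^{\otimes\ell}$. The next lemma shows that a typical residual carries only a power of $s$, where $s$ can be of order $\log r$, however large $\ell$ is.

**Lemma 5.** *Let $s$ be an integer with $s\ge1/\gamma$ and $s\ge\gamma\log r$, and let $\ell\ge2s$. There is a subspace $U\subset L^2(\nu)$ of dimension at most $N$ such that, with probability at least $1-e^{-s}/4$,*

$$
\operatorname{dist}(v_\ell(\zeta),U)^2\le C^\ell s^{(1-\gamma/2)\ell}\,\tau_r. \tag{11}
$$

*The constant $C$ does not depend on $s$, $r$ or $\ell$.*

*Proof.* Take $P$ and $h$ from Lemma 4, and let $U$ consist of the functions $\langle u,x^{\otimes\ell}\rangle$ with $u$ in the range of $P$. We have $h\ge s$ and $\ell-h=\lfloor\gamma\ell\rfloor\ge\gamma\ell/2$. Thus $h!/\ell!\le s^{-\gamma\ell/2}$, and (6) and (10) give

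$$
f_\ell\int\|(I-P)x^{\otimes\ell}\|^2\,d\nu\le C^\ell s^{-\gamma\ell/2}\,\tau_r. \tag{12}
$$

Split the $\ell$ tensor factors into $p=\lceil\ell/s\rceil$ blocks of lengths $s_1,\dots,s_p\le s$, all equal to $s$ except possibly the last. Put $T=\Pi_{s_1}\otimes\cdots\otimes\Pi_{s_p}$. Then

$$
(\zeta^\top x)^\ell=\langle T\zeta^{\otimes\ell},Px^{\otimes\ell}\rangle+\langle T\zeta^{\otimes\ell},(I-P)x^{\otimes\ell}\rangle+\langle\zeta^{\otimes\ell},(I-T)x^{\otimes\ell}\rangle. \tag{13}
$$

The first term belongs to $U$.

For the second term, note that

$$
\|T\zeta^{\otimes\ell}\|^2=\prod_{j=1}^p\|\Pi_{s_j}\zeta^{\otimes s_j}\|^2.
$$

The $j$th factor has mean at most $r\,s_j!$, and at most two distinct random variables occur among the factors. By Markov's inequality, outside an event of probability $e^{-s}/6$,

$$
\|T\zeta^{\otimes\ell}\|^2\le(12e^sr)^p\,s^\ell\le C^\ell s^\ell.
$$

Here we used $r\le e^{s/\gamma}$ and $ps\le2\ell$. By Cauchy–Schwarz and (12), $f_\ell$ times the squared norm of the second term is bounded as in (11).

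For the third term, $I-T$ is at most the sum of the commuting projectors $I-\Pi_{s_j}$, each acting on its own block. Isotropy and (6) give

$$
f_\ell\,\mathbb E\int|\langle\zeta^{\otimes\ell},(I-T)x^{\otimes\ell}\rangle|^2\,d\nu
\le\ell!\,R^{2\ell}\sum_jf_\ell\sigma_{s_j}
\le pR^{2\ell}s!\,\tau_r\le C^\ell s^{\ell/2}\tau_r .
$$

Outside an event of probability $e^{-s}/12$, the random integral is at most $12e^s\le C^\ell$ times its mean. This contribution is also bounded as in (11). □

The last ingredient transfers a typical residual from an unknown subspace to the span of the samples. It combines the maximum-volume argument for uniform column sampling [13] with the sample-compression bound [14].

**Lemma 6.** *Let $Y,Y_1,\dots,Y_M$ be independent and identically distributed in a separable Hilbert space. Let $U$ be a subspace of dimension at most $N\le M$, and let $t\ge0$ and $\delta>0$. Outside an event of probability $(M+1)^Ne^{-\delta(M-N)}$ for the samples,*

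$$
\mathbb P_Y\big\{\operatorname{dist}(Y,U)\le t,\ \operatorname{dist}(Y,\operatorname{span}(Y_1,\dots,Y_M))>(N+1)t\big\}\le\delta .
$$

*Proof.* Consider the samples within distance $t$ of $U$. Among their projections onto $U$, choose a basis of maximal volume for the span of these projections. Let $I$ be its index set. By Cramer's rule, each of the projections is a combination of this basis with coefficients of modulus at most one. Every such sample is therefore within distance $(N+1)t$ of $\operatorname{span}(Y_a:a\in I)$.

Now fix any index set $I$ of size at most $N$, and condition on $(Y_a)_{a\in I}$. Consider the set of vectors within distance $t$ of $U$ and farther than $(N+1)t$ from $\operatorname{span}(Y_a:a\in I)$. If this set has probability greater than $\delta$, the remaining samples all avoid it with probability at most $e^{-\delta(M-N)}$. There are at most $(M+1)^N$ index sets. A union bound completes the proof. □

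## 4 The relative-error bound

**Theorem 7.** *For every $R\ge1$ and $0<\varepsilon<1$ there is a constant $C(R,\varepsilon)$ with the following property. Given $r\ge1$ and $0<\eta\le1/2$, one can choose $M$ and $J$, depending only on $R,\varepsilon,r,\eta$, so that the rule (3) produces*

$$
m\le C(R,\varepsilon)\,r^{1+\varepsilon}\log^2(1/\eta)
$$

*landmarks and the following holds. For every $n$, every kernel of the form (1), and every probability measure $\mu$ on the ball of radius $R$ in $\mathbb R^n$, with probability at least $9/10$ there is a decoder $B$ of rank at most $r$ with*

$$
\mathcal E(B)\le(1+\varepsilon)\tau_r+\eta .
$$

*For kernels with $\deg f\le d$, where $d\ge1$, the same conclusion holds with $\eta=0$, $J=d$ and $m\le C(R,\varepsilon)\,r^{1+\varepsilon}d^2\log(2d)$.*

*Proof.* Put $\gamma=\varepsilon/5$ and $\tau=\tau_r+\eta$. Choose the least $J$ for which the quantity $\rho$ of Lemma 1 satisfies

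$$
(J+1)\rho\le\varepsilon\eta/1600. \tag{14}
$$

By Stirling's formula, $J\le CL/\log(2+L)$, where $L=\log(1/\eta)$. In the polynomial case take $J=d$ instead, so that $\rho=0$ and (14) holds with $\eta=0$. Set

$$
s=s_0+\lceil\gamma\log r\rceil,\qquad M=\lceil C_2\,r^{1+5\gamma}\log(2J)\rceil .
$$

The integer $s_0\ge1/\gamma$ will be chosen first, and the constant $C_2$ afterwards. Both will depend only on $R$ and $\varepsilon$. Since $m\le M(J+1)(2J+1)$, the stated landmark counts follow. By (7), it suffices to prove

$$
\sum_\ell\|QA_\ell\Pi_\ell\|_{\rm HS}^2\le\varepsilon\tau. \tag{15}
$$

*Degrees $2s\le\ell\le J$.* Take $U$ from Lemma 5, and put $t^2=C^\ell s^{(1-\gamma/2)\ell}\tau$ with $C$ sufficiently large. Lemma 5, Lemma 1 and Markov's inequality show that a fresh pair $(g,g')$ satisfies

$$
\operatorname{dist}(v_\ell(\zeta),U)\le t/2,\qquad \|y_\ell(g,g')-v_\ell(\zeta)\|\le t/2
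$$

with probability at least $1-e^{-s}/2$. Apply Lemma 6 to the vectors $y_\ell(g_a,g_a')\in S$, with $\delta=e^{-s}/2$. Outside its exceptional event, the landmarks satisfy

$$
\mathbb P_\zeta\{\|Qv_\ell(\zeta)\|>(N+2)t\}\le e^{-s}.
$$

For fixed landmarks, $Qv_\ell$ is a homogeneous holomorphic polynomial of degree $\ell$. Isotropy and Lemma 2 give

$$
\ell!\,\|QA_\ell\|_{\rm HS}^2=\mathbb E_\zeta\|Qv_\ell(\zeta)\|^2\le(16\ell/s)^\ell(N+2)^2t^2.
$$

We have $\ell^\ell\le e^\ell\ell!$. Also $N+2\le C^\ell$, since $r\le e^{\ell/\gamma}$. Hence

$$
\|QA_\ell\|_{\rm HS}^2\le\big(C_1s^{-\gamma/2}\big)^\ell\,\tau, \tag{16}
$$

where $C_1$ depends only on $R$ and $\gamma$, and not on $s_0$. Choose $s_0$ so that $C_1s_0^{-\gamma/2}\le\varepsilon/8$. These degrees then contribute at most $\varepsilon\tau/4$ to (15).

The exceptional events have total probability at most

$$
J(M+1)^N\exp\big(-e^{-s}(M-N)/2\big).
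$$

Since $e^s\le e^{s_0+1}r^\gamma$ and $N\le3r^{1+3\gamma}$, this is at most $1/100$ for sufficiently large $C_2$, uniformly in $r$ and $J$.

*Degrees $\ell<2s$ with $\ell\le J$.* Here $4^\ell\le16^s\le16^{s_0+1}r^{3\gamma}$. After increasing $C_2$, we have

$$
2sr\exp\Big(-\frac M{32\cdot16^sr}\Big)\le\frac1{100},\qquad \frac{32\cdot16^sr}{M}\le\frac\varepsilon{200}.
$$

Thus all the events $\Omega_\ell$ of Lemma 3 occur with probability at least $99/100$. By that lemma, (5) and (14),

$$
\sum_{\ell<2s,\ \ell\le J}\mathbb E\big[\|QA_\ell\Pi_\ell\|_{\rm HS}^2\mathbf 1_{\Omega_\ell}\big]\le\frac{\varepsilon\tau_r}{200}+8(J+1)\rho\le\frac{\varepsilon\tau}{200}.
$$

By Markov's inequality, these degrees contribute at most $\varepsilon\tau/2$ to (15), outside an event of total probability $2/100$.

*Degrees $\ell>J$.* By Lemma 1 and (14), they contribute at most $\rho\le\varepsilon\tau/4$.

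The three contributions prove (15), with failure probability at most $3/100$. □

Adding landmarks only enlarges $S$. A union of $O(\log(1/\delta))$ independent landmark sets therefore reduces the failure probability to $\delta$.

In the geometric setting of Király's question, the theorem gives a count in terms of intrinsic dimension. The variety need not be known, and the data need only lie near it.

**Corollary 8.** *Let $k$ be the Gaussian kernel, and let $\mu$ be supported on the ball of radius $R$. Let $X$ be the nonempty intersection of this ball with an equidimensional real algebraic variety of dimension $D$ and degree $\Delta$. For $0<\varepsilon<1$ and $0<\eta\le1/2$, the rule (3) with*

$$
m\le C(R,\varepsilon,D)\,\Delta^{1+\varepsilon}\big(\log(1/\eta)\big)^{(1+\varepsilon)D+2}
$$

*landmarks admits, with probability at least $9/10$, a decoder satisfying*

$$
\mathcal E(B)\le4\int\operatorname{dist}(x,X)^2\,d\mu(x)+5\eta .
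$$

*Proof.* Choose $j\le C(R)\log(1/\eta)$ with $\sum_{\ell>j}R^{2\ell}/\ell!\le\eta$. The truncations to degree at most $j$ of the vectors $\Phi(x)$, $x\in X$, span a space of dimension at most $r=\Delta\binom{j+D}D$. This is Chardin's bound on the Hilbert function; see [4, Section 2.2]. Moreover,

$$
\|\Phi(x)-\Phi(y)\|^2=2-2e^{-|x-y|^2/2}\le|x-y|^2.
$$

Therefore $\tau_r\le2\int\operatorname{dist}(x,X)^2d\mu+2\eta$. Apply Theorem 7. □

*Remark 9.* Rescaling shows that Theorem 7 covers Király's kernel $(1+x^\top y)^d$ on the ball of radius $R/\sqrt d$, with a constant independent of $d$. The unit ball corresponds to $R=\sqrt d$, and the constant then depends on $d$.

## 5 A unit-circle control and what remains open

We have changed two parts of the original proposal: the decoder is fitted, and the landmarks are grouped into grids. For the Gaussian kernel, neither change can simply be undone.

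Suppose first that both $Z$ and $B$ are independent of $\mu$. The degree-one components of the range of $B$ span a space of dimension at most $m$. The degree-one component of $\Phi(e_a)$ is $e^{-1/2}e_a$. Averaging over $a=1,\dots,n$ shows that some point mass $\mu=\delta_{e_a}$ has expected error at least $e^{-1}(1-m/n)$, although $\tau_1=0$.

For the second change, we add a small amount of noise to the circle

$$
\mathcal C_n=\{x\in\mathbb R^n:x_1^2+x_2^2=1,\ x_3=\cdots=x_n=0\}
$$

used in [2].

**Proposition 10.** *Let $k$ be the Gaussian kernel and let $j$ be sufficiently large. Put $r=4j+1$ and $\eta=j^{-3j/2}$. For all sufficiently large $n$, there is a probability measure on the unit sphere of $\mathbb R^n$ with $\tau_r\le2\eta$ and the following property. If $m\le\exp(j^{1/3})$ landmarks are drawn independently from $N(0,I_n)$, then with probability at least $9/10$ every decoder, of any rank, satisfies*

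$$
\mathcal E(B)\ge\frac{(2j)^{-j}}{8e}.
$$

*Proof.* Let $\mu$ have mass $1-\eta$ uniformly on $\mathcal C_n$ and mass $\eta$ uniformly on $\{e_3,\dots,e_n\}$. Then $\nu=\mu/e$. The trigonometric polynomials of degree at most $2j$ on the circle, extended by zero, form a space of dimension $r$. Projecting onto it gives

$$
\tau_r\le\eta+\sum_{\ell>2j}\frac1{\ell!}\le2\eta .
$$

Put $\alpha=(2^jj!)^{-1/2}$. The function $u(x)=\alpha(x_1+ix_2)^j$ is the image of a unit vector under $A$. Hence $\mathcal E(B)\ge\operatorname{dist}(u,S)^2$ for every decoder. This function vanishes at $e_3,\dots,e_n$.

With probability at least $1-e^{-j^{1/3}}$, the first two coordinates of every landmark have norm at most $2j^{1/6}$. The Bessel series gives $I_j(t)\le(t/2)^je^t/j!$ for $t\ge0$. The $j$th Fourier coefficient $\beta_a$ of $e^{z_a^\top x}$ on the circle therefore satisfies

$$
|\beta_a|\le\beta:=j^{j/6}e^{2j^{1/6}}/j!.
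$$

For large $j$ we have $m\beta^2\le\eta$.

Next consider the Gram matrix of the functions $e^{z_a^\top x}$ under the uniform measure on $\{e_3,\dots,e_n\}$. As $n\to\infty$, it converges in probability to $(e^2-e)I+e\mathbf 1\mathbf 1^\top$. For large $n$, it is at least $I$ with probability at least $0.99$.

On these two events, every $c\in\mathbb C^m$ satisfies

$$
e\,\Big\|u-\sum_ac_ae^{z_a^\top x}\Big\|^2\ge\frac12\Big|\alpha-\sum_ac_a\beta_a\Big|^2+\eta|c|^2.
$$

If $|\sum_ac_a\beta_a|\le\alpha/2$, the first term on the right is at least $\alpha^2/8$. Otherwise $|c|^2\ge\alpha^2/(4m\beta^2)$, and the second term is at least $\alpha^2/4$. Finally, $\alpha^2\ge(2j)^{-j}$. □

The ratio of this error to $\tau_r+\eta$ tends to infinity. On the same measures, Theorem 7 reaches error $O(\eta)$ with a number of landmarks polynomial in $j$.

We do not know whether $r^{1+\varepsilon}$ can be replaced by $r$ times a polylogarithm, or whether the factor $\log^2(1/\eta)$ is needed. We have not determined the best dependence on $R$. The proof also does not cover unbounded data or kernels whose coefficients decay more slowly than in (1). The theorem concerns the approximation power of the landmark space, and makes no claim about the cost or numerical conditioning of fitting the decoder.
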